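# Concavity and piecewise linearity of the quasipotential in generalised Jackson networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalised Jackson networks with $K$ stations, exogenous arrivals at every station, and light-tailed interarrival and service times. For $K\ge4$, we determine the distributions for which the quasipotential is concave whatever the routing and the subcritical rates. The service times have to be exponential, and the reciprocals of the Laplace transforms of the interarrival times have to be convex, as they are for log-concave densities. The same condition characterises piecewise linearity. Under this condition, for every $K$ and every routing, the quasipotential is the minimum of at most $K!$ linear functions, each found by solving $K$ scalar equations. Every point is then reached by an optimal trajectory with at most $K$ segments along which momenta are conserved.

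## 1 Introduction

Under regularity hypotheses, the stationary queue lengths of a subcritical generalised Jackson network (GJN) obey a Large Deviation Principle (LDP), see Puhalskii [11]. The deviation function is the quasipotential $V(x)$, the least cost of a trajectory from the origin to $x$. For a Jackson network, $V$ is linear and the optimal trajectories are obtained by time reversal, see Puhalskii [10].

For other distributions, the explicit results in the literature mostly concern individual queues or two stations. Ganesh and Anantharam [6] find the decay rate of the second of two exponential queues in tandem fed by renewal arrivals. Bertsimas, Paschalidis and Tsitsiklis [4] treat individual queues in certain acyclic networks. Miyazawa [8] studies two-station GJN and obtains bounds for larger ones. For reflected Brownian motion, the planar problem is solved in Avram, Dai and Hasenbein [1], while in three dimensions optimal trajectories may spiral, see Liang and Hasenbein [7].

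Puhalskii [12] identifies the Hamiltonian of a GJN and analyses networks of two and three stations. Two shapes appear in his two-station pictures. In one, $V$ has a curved sector. In the other, $V$ is the minimum of two linear functions. For $K$ stations, he conjectures that an optimal trajectory has at most $K$ segments, that its set of empty stations shrinks until the terminal time, and that the momenta of nonempty stations are conserved. He also proposes a process for computing the momenta. The process has as many equations as unknowns only if the stations become nonempty one at a time.

We ask which distributions exclude curved sectors for all rates and routings, and whether the process then computes $V$. We assume exogenous arrivals at every station and the light-tail hypothesis (H) of Section 2. For $K\ge4$, the answer to the first question is that the servers must be exponential and the arrivals must be at least as regular as Poisson arrivals, in the sense of condition (C) below. The same condition is necessary and sufficient for $V$ always to be concave.

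Under (C), for any $K$ and with arbitrary feedback, we show that $V$ is obtained by running the process for each ordering of the stations and taking the minimum. Moreover, every point is reached by an optimal trajectory with the three conjectured properties. These networks can be far from product form: $V$ may have $(K-1)!$ linear pieces on a single facet.

The proof rests on the observation that the Hamiltonian, although convex in the momentum $\theta$, is concave in $e^\theta$ once the quantities $\mu_ke^{-\theta_k}$ are treated as independent variables. This leads to polyhedra which resemble the cores of convex games of Shapley [13] and the extended polymatroids in Bertsimas and Niño-Mora [3]. Lemma 3.2 adapts a separation argument of Derks [5], and the use of minimal elements is in the spirit of Perron's method. The cost bounds of Appendix A extend the calculations for Jackson networks in [10].

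Section 2 describes the model and states the main results. Section 3 computes the quasipotential under (C). Section 4 shows that (C) is necessary. Section 5 draws some consequences. The appendices contain auxiliary proofs.

## 2 The model and main results

The network consists of single-server stations indexed by $\mathcal K=\{1,\dots,K\}$. Station $k$ has renewal exogenous arrivals with generic interarrival time $\xi_k$, and i.i.d. service times distributed as $\eta_k$. A customer served at $k$ moves to $l$ with probability $p_{kl}$ and leaves with the remaining probability. Arrivals, services and routing are independent.

The rates $\lambda_k=1/\mathbf E\xi_k$ and $\mu_k=1/\mathbf E\eta_k$ are positive and finite. The triple $(\lambda,\mu,P)$, where $P=(p_{kl})$, is always *subcritical*: $P$ has spectral radius less than one and
$$\nu=(I-P^\top)^{-1}\lambda<\mu .$$
Inequalities and minima of vectors are entrywise. We write $\mathbb R_+^T$ for the set of vectors in $\mathbb R_+^K$ that vanish off $T\subset\mathcal K$. The following hypothesis is in force throughout.

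**(H)** The $\xi_k$ and $\eta_k$ are a.s. positive, the $\xi_k$ are nonconstant, and each of the functions $s\mapsto\mathbf Ee^{s\xi_k}$ and $s\mapsto\mathbf Ee^{s\eta_k}$ takes every value in $(0,\infty)$.

For $u>-1$, define $f_k(u)$ and $g_k(u)$ by
$$\mathbf Ee^{-f_k(u)\lambda_k\xi_k}=\mathbf Ee^{-g_k(u)\mu_k\eta_k}=\frac1{1+u}.$$
These functions depend only on the laws of $\lambda_k\xi_k$ and $\mu_k\eta_k$. They are smooth, strictly increasing and unbounded above, with value $0$ and derivative $1$ at zero. As functions of $\vartheta$, $f_k(e^\vartheta-1)$ is strictly convex and $g_k(e^\vartheta-1)$ is convex, see [12, Lemma A.1]. In particular,
$$f_k(e^\vartheta-1)>\vartheta,\qquad g_k(e^\vartheta-1)\ge\vartheta\qquad(\vartheta\neq0).\tag{2.1}$$

For $\theta\in\mathbb R^K$ and $J\subset\mathcal K$, let
$$h_k(\theta)=e^{-\theta_k}\Big(1+\sum_lp_{kl}(e^{\theta_l}-1)\Big)-1,$$
$$H_J(\theta)=\sum_k\lambda_kf_k(e^{\theta_k}-1)+\sum_{k\in J}\mu_kg_k\big(h_k(\theta)^+\big)+\sum_{k\notin J}\mu_kg_k\big(h_k(\theta)\big),$$
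and $H_0=H_\emptyset$. All the summands are convex. Let $L_J(y)=\sup_\theta(\theta\cdot y-H_J(\theta))$. The *cost* of an absolutely continuous trajectory $q:[0,t]\to\mathbb R_+^K$ is $\int_0^tL_{J(s)}(\dot q(s))\,ds$, where $J(s)=\{k:q_k(s)=0\}$. The quasipotential $V(x)$ is the infimum of the costs of trajectories from $0$ to $x$, of any duration.

By [12, Theorem 2.1], this cost is the action functional of Puhalskii [9]. Suppose, in addition, that the $\xi_k$ are unbounded and spread out, and that the distribution functions of the $\xi_k$ and $\eta_k$ have positive right derivatives at zero. Then $\hat Q/n$, where $\hat Q$ is the stationary queue length vector, obeys the LDP for rate $n$ with deviation function $V$, see [11, Theorem 2.1]. We use these additional hypotheses only in Corollary 5.1.

The condition of interest is the following.

**(C)** Each $\eta_k$ is exponential, and each function $s\mapsto1/\mathbf Ee^{-s\xi_k}$ is convex on $\mathbb R_+$.

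Equivalently, $g_k(u)=u$ and $f_k$ is concave on $\mathbb R_+$. Differentiating twice shows that the condition on $\xi_k$ has a simple meaning: for every $s\ge0$, the law proportional to $e^{-st}\mathbf P(\xi_k\in dt)$ has coefficient of variation at most one. This holds if $\xi_k$ has a log-concave density, because the tilted laws then have increasing failure rates, see Barlow and Proschan [2]. Half-normal interarrival times, for instance, meet all the hypotheses above.

Call $V$ *piecewise linear* if $\mathbb R_+^K$ is a finite union of convex cones on each of which $V$ is linear.

**Theorem 2.1.** *Let $K\ge4$, and fix the laws of the $\lambda_k\xi_k$ and $\mu_k\eta_k$ subject to (H). The following are equivalent.*

1. *$V$ is concave for every subcritical $(\lambda,\mu,P)$.*
2. *$V$ is piecewise linear for every subcritical $(\lambda,\mu,P)$.*
3. *Condition (C) holds.*

We now describe the linear pieces. Given $S\subset\mathcal K$, let $\hat\theta^S$ be the vector that agrees with $\theta$ on $S$ and satisfies $h_k=0$ off $S$. Explicitly,
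$$e^{\hat\theta^S_k}-1=\sum_{l\in S}\pi_{kl}(e^{\theta_l}-1),$$
where $\pi_{kl}$ is the probability that a customer starting at $k$ first enters $S$ at $l$. Put
$$G_S(\theta)=H_0(\hat\theta^S)=H_{S^c}(\hat\theta^S).\tag{2.2}$$
This is a smooth, strictly convex function of $(\theta_k,\,k\in S)$. Indeed, the entries of $\hat\theta^S$ off $S$ are convex in $\theta$, the service terms off $S$ vanish, and the remaining terms of $H_0$ are nondecreasing in those entries.

Let $\sigma=(\sigma_1,\dots,\sigma_K)$ be an ordering of $\mathcal K$, and let $T_i=\{\sigma_1,\dots,\sigma_i\}$. Starting with $\theta^0=0$, seek $\theta^1,\dots,\theta^K$ such that
$$\theta^i=\theta^{i-1}\text{ on }T_{i-1},\qquad h_k(\theta^i)=0\text{ for }k\notin T_i,\qquad H_0(\theta^i)=0,\qquad\theta^i_{\sigma_i}>\theta^{i-1}_{\sigma_i}.\tag{2.3}$$
This is the process of [12, Section 5], with one station added at a time. Step $i$ amounts to finding the second zero of $G_{T_i}$ as a function of $\theta_{\sigma_i}$, so it has at most one solution. Call $\sigma$ *admissible* if all $K$ steps can be carried out, and then write $\theta^\sigma=\theta^K$.

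**Theorem 2.2.** *Let $K$ and the subcritical triple $(\lambda,\mu,P)$ be arbitrary, and let (H) and (C) hold. Then admissible orderings exist, and*
$$V(x)=\min_{\sigma\text{ admissible}}\theta^\sigma\cdot x,\qquad x\in\mathbb R_+^K.\tag{2.4}$$
*For every $x$, there are a minimising $\sigma$ and an optimal trajectory from $0$ to $x$ with the following properties.*

1. *It consists of $K$ straight segments, some possibly of zero duration. The $i$th segment lies in $\mathbb R_+^{T_i}$ and has a constant velocity in $\partial H_{T_i^c}(\theta^i)$.*
2. *Its coordinate $\sigma_i$ is zero until the $i$th segment starts and is concave in time afterwards. Hence a queue that has become positive can vanish again only at the terminal time.*

The first relation in (2.3) is the conservation law of [12].

## 3 Exponential servers

In this section (C) holds, and we prove Theorem 2.2. Put
$$\Lambda_k=\lambda_kf_k,\qquad w(u)=(I-P)u,\qquad w^*(d)=(I-P^\top)d.$$
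For $u\in\mathbb R_+^K$, let $\theta(u)$ and $d(u)$ have entries $\ln(1+u_k)$ and $\mu_k/(1+u_k)$, respectively. Since $h_k(\theta(u))=-w_k(u)/(1+u_k)$,
$$H_0(\theta(u))=\Phi(d(u),u),\qquad\text{where}\quad\Phi(d,u)=\sum_k\Lambda_k(u_k)-d\cdot w(u).\tag{3.1}$$

Two facts will be used for both $w$ and $w^*$. The first is the *minimum principle*: if $y\ge0$ on a set $T$ and $w(y)\ge0$ off $T$, then $y\ge0$. It holds because the principal submatrices of $P$ have spectral radii less than one. The second is that
$$y\le u\text{ and }y_k=u_k\quad\text{imply}\quad w_k(y)\ge w_k(u).\tag{3.2}$$

Let $z>0$. A *reduction* of $z$ is a vector $u$ such that $0\le u\le z$ and $w(u)=0$ off the contact set $T(u)=\{k:u_k=z_k\}$. Both $0$ and $z$ are reductions. By the minimum principle, a reduction is determined by its contact set, so there are finitely many of them. By (3.1), $H_0(\theta(u))=\Phi(d(z),u)$ for every reduction $u$.

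For $S\subset\mathcal K$, let $z^S$ be the solution $u$ of
$$u_k=z_k\ \ (k\in S),\qquad u_k=z_k\wedge(Pu)_k\ \ (k\notin S).$$
Monotone iteration from $z$ shows that it exists and is nondecreasing in $S$. It is unique and continuous in $z$, because solutions $u,u'$ for $z,z'$ satisfy $|u-u'|\le|z-z'|+P|u-u'|$ entrywise. Each $z^S$ is a reduction, and each reduction $u$ equals $z^{T(u)}$. Hence
$$w(z^S)\le0\text{ off }S,\qquad z^S\le u\text{ if $u$ is a reduction and }S\subset T(u).\tag{3.3}$$

Define
$$\mathcal P(z)=\{d\in\mathbb R_+^K:\Phi(d,u)\ge0\text{ for all reductions $u$ of }z\},$$
$$\mathcal M=\{z>0:d\ge d(z)\text{ for some }d\in\mathcal P(z)\},\qquad W(x)=\inf_{z\in\mathcal M}\theta(z)\cdot x.\tag{3.4}$$
We will show that $V=W$.

Elements of $\mathcal P(z)$ can be built from traffic equations in which the arrival rates are replaced with slopes of chords of the $\Lambda_k$. A *chain* is a sequence of distinct reductions $0=u^0\le u^1\le\dots\le u^n=z$. Let $a^i_k$ be the slope of the chord of $\Lambda_k$ over $[u^{i-1}_k,u^i_k]$, or the derivative if the interval is a point. Put $d^0=\nu$, and define $d^1,\dots,d^n$ by
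$$d^i=d^{i-1}\text{ on }T(u^{i-1}),\qquad w^*(d^i)=a^i\text{ off }T(u^{i-1}).\tag{3.5}$$
The *profile of the chain* consists of the functions
$$D_k(s)=d^i_k,\quad\text{where }i=\min\{j:u^j_k\ge s\},\qquad0\le s\le z_k.$$
We write $D(y)=(D_k(y_k))_k$ and note that $D(z)=d^n$. A *profile for $z$* is a convex combination of profiles of chains. The next two lemmas are proved in Appendix B.

**Lemma 3.1.** *Let $D$ be a profile for $z$.*

1. *$D_k$ is a positive, nonincreasing, left-continuous step function, and $D_k(0)=\nu_k$.*
2. *$\Phi(D(y),y)\ge0$ for $0\le y\le z$.*
3. *$D(z')\in\mathcal P(z')$ for $0<z'\le z$.*
4. *If $D$ is the profile of a chain, then $\Phi(D(z),u)=0$ for every member $u$ of the chain.*

**Lemma 3.2.** *Let $d\in\mathcal P(z)$, and let $u$ be a reduction of $z$. There is a profile $D$ for $z$ such that $D(z)\ge d$ on $T(u)$ and $\Phi(D(z),u)=0$. In particular, $d\le\nu$.*

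The following lemma allows us to discard the stations outside a contact set.

**Lemma 3.3.** *Let $d\in\mathcal P(z)$, and let $u$ be a reduction of $z$. Let $\tilde z$ and $\tilde d$ agree with $z$ and $d$ on $T(u)$, and have entries $M$ and $\mu_k/(1+M)$ elsewhere. If $M$ is large enough, then $\tilde d\in\mathcal P(\tilde z)$.*

*Proof.* Take $M>\max_kz_k$, and let $y$ be a reduction of $\tilde z$. If $y_l=M$ for some $l$, then
$$\Phi(\tilde d,y)\ge\Lambda_l(M)-d\cdot z-\sum_k\mu_k,$$
which is positive for large $M$. Otherwise $w(y)=0$ off $T(u)$, and the minimum principle gives $y\le u$. Then $y$ is a reduction of $z$, and $\Phi(\tilde d,y)=\Phi(d,y)\ge0$. ∎

Minimality in $\mathcal M$ refers to the entrywise order.

**Lemma 3.4.**

1. *Let $D$ be a profile for $z$ with $D(z)\ge d(z)$. If $D_k(s)(1+s)>\mu_k$ for some $k$ and some $s\in[0,z_k]$, then $\mathcal M$ contains a vector obtained from $z$ by strictly decreasing $z_k$ alone.*
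2. *If $z$ is minimal in $\mathcal M$, then it has a profile $D$ such that*
$$D(z)=d(z),\qquad D(y)\le d(y)\quad\text{for }0\le y\le z.\tag{3.6}$$
3. *The minimal elements form a bounded set, and the infimum in (3.4) is attained at one of them.*
4. *If a minimal $z$ attains the infimum for $x$, and $S=\{k:x_k>0\}$, then $H_{S^c}(\theta(z^S))=H_0(\theta(z^S))=0$.*

*Proof.* 1. We have $s>0$ because $\nu_k<\mu_k$. By left-continuity we may assume that $s<z_k$. Replace $z_k$ with $s$ and apply part 3 of Lemma 3.1.

2\. Lemma 3.2 with $u=z$ provides a profile with $D(z)\ge d(z)$. Now apply part 1.

3\. Lemma 3.3 with $u=0$ and $d=0$ shows that $\mathcal M\ne\emptyset$. The sets $\mathcal P(z)$ lie below $\nu$, so $z_k\ge\mu_k/\nu_k-1>0$ on $\mathcal M$. Together with the continuity of $z\mapsto z^S$, these bounds show that $\mathcal M$ is closed. Thus every element of $\mathcal M$ lies above a minimal one. For minimal $z$, (3.6) and part 4 of Lemma 3.1 give $\Phi(d(z),z)=0$. Hence $\sum_k\Lambda_k(z_k)\le\sum_k\mu_k$, and the assertion follows by compactness.

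4\. Let $u=z^S$. The two Hamiltonians agree at $\theta(u)$ by (3.3). By (3.6), $d(z)\in\mathcal P(z)$. Lemmas 3.1 and 3.2 then yield $\hat d\in\mathcal P(z)$ such that $\hat d\ge d(z)$ on $T(u)$ and $\Phi(\hat d,u)=0$. Therefore
$$0\le H_0(\theta(u))=\sum_{k\in T(u)}\big(\hat d_k-d_k(z)\big)w_k(u).$$

Suppose that the sum is positive. Then $\hat d_k>d_k(z)$ and $w_k(u)>0$ for some $k$, and $k\in S$ by (3.3). Lemma 3.3, applied to $\hat d$, gives $\tilde d\in\mathcal P(\tilde z)$ with $\tilde d\ge d(\tilde z)$, the inequality being strict at $k$. By Lemma 3.2, some profile for $\tilde z$ satisfies $D(\tilde z)\ge\tilde d$. By part 1, we obtain an element of $\mathcal M$ by decreasing $\tilde z_k$. Since $\tilde z=z$ on $S$, this contradicts the choice of $z$. ∎

**Lemma 3.5.** *Let $z$ be minimal in $\mathcal M$, and let $u\ne0$ be a reduction of $z$ with $H_0(\theta(u))=0$. Put $T=T(u)$. Define $\delta$ by $\delta=d(z)$ on $T$ and $w_k^*(\delta)=\Lambda_k'(u_k)$ off $T$, and let*
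$$v_k=(1+u_k)\big(\Lambda_k'(u_k)-w^*_k(\delta)\big)+\delta_kw_k(u).\tag{3.7}$$
*Then $v$ vanishes off $T$, $v\in\partial H_{T^c}(\theta(u))$, and $L_{T^c}(v)=\theta(z)\cdot v>0$. Moreover, $v_k>0$ implies $w_k(u)>0$.*

*Proof.* Take $D$ as in (3.6). Then $\Phi(D(u),u)=H_0(\theta(u))=0$. We claim that
$$\Lambda_k'(u_k)\le w_k^*(D(u))\quad\text{for all }k.\tag{3.8}$$
If $u_k>0$, a small decrease of $u_k$ does not change $D(u)$, so (3.8) follows from part 2 of Lemma 3.1. If $u_k=0$, then (3.2) gives $w_k^*(D(u))\ge w_k^*(\nu)=\Lambda_k'(0)$.

By (3.8), (3.6) and the minimum principle, $0\le\delta\le D(u)\le d(u)$. Hence the numbers $m_k=\delta_k(1+u_k)$ lie in $[0,\mu_k]$ and equal $\mu_k$ on $T$. Differentiation shows that $v$ is the gradient at $\theta(u)$ of
$$\sum_k\Lambda_k(e^{\theta_k}-1)+\sum_km_kh_k(\theta).$$
It vanishes off $T$ by the definition of $\delta$. So Lemma A.2 applies, and $\theta(u)\cdot v=\theta(z)\cdot v$.

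Finally, for $k\in T$, (3.2) and (3.8) give $w_k^*(\delta)\ge\Lambda_k'(u_k)$. Thus $v_k\le\delta_kw_k(u)$. ∎

*Proof of Theorem 2.2.*

**Step 1: $V=W$.** By parts 3 and 4 of Lemma 3.4, Lemma A.1 applies to $W$. Hence $V\ge W$.

Let $x\ne0$ have support $S$, and let $z$ be a minimal element that attains $W(x)$. Apply Lemma 3.5 to $u=z^S$. The resulting $v$ has a positive entry, and all its positive entries lie in $S$ by (3.3). Let $t\in(0,\infty)$ be the largest number such that $x'=x-tv\ge0$.

The segment from $x'$ to $x$ lies in $\mathbb R_+^{T(u)}$ and costs at most $\theta(z)\cdot(x-x')$. By Lemma A.1 it costs at least $W(x)-W(x')$. Hence $W(x')\ge\theta(z)\cdot x'$, so the same $z$ attains $W(x')$.

The support $S'$ of $x'$ is contained in $T(u)$ and omits some $k$ with $w_k(u)>0$. By (3.3), $z^{S'}\le u$ and $z^{S'}\ne u$, so the contact set has become strictly smaller. Repeating the construction, we arrive at the origin after $n\le K$ steps. Read forwards, the segments form a trajectory of cost at most $\theta(z)\cdot x$. Thus $V=W$. In particular, $V$ is concave, continuous and positively homogeneous.

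**Step 2: $V(x)\le\theta^\sigma\cdot x$ for admissible $\sigma$.** Put $u^i_k=e^{\theta_k^i}-1$ and $z=u^K$. By (2.3) and the minimum principle, $z>0$ and $u^0,\dots,u^K$ is a chain with $T(u^i)=T_i$. Let $d^i$ be given by (3.5).

Both $\Phi(d(z),u^i)$ and $\Phi(d^K,u^i)$ vanish, so $(d(z)-d^K)\cdot w(u^i)=0$ for all $i$. The vector $w(u^i)$ is supported on $T_i$. Its entry $\sigma_i$ is nonzero, since otherwise $u^i=u^{i-1}$ by the minimum principle. The system is therefore triangular, and
$$d(z)=d^K\in\mathcal P(z).\tag{3.9}$$
Hence $z\in\mathcal M$, as required.

**Step 3: for a dense set of $x$, Step 1 produces $K$ segments.** Let $\tau$ be a strictly increasing sequence of sets $T_1\subset\dots\subset T_n$. Let $N_\tau$ be the set of $x$ for which there are $t_i>0$ and $x^i\in\mathbb R_+^{T_i}$, with $x^0=0$ and $x^n=x$, such that
$$\sum_{i=1}^nt_iL_{T_i^c}\Big(\frac{x^i-x^{i-1}}{t_i}\Big)\le V(x).$$
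The left-hand side is never less than $V(x)$. It is subadditive and positively homogeneous in $(t_i,x^i)_i$, whereas $V$ is superadditive. Consequently, $N_\tau$ is a convex cone on which $V$ is additive, and hence linear. By Step 1, these finitely many cones cover $\mathbb R_+^K\setminus\{0\}$. So the union of their interiors is dense.

In the interior of a given $N_\tau$, the minimiser $z$ is unique and constant, because $\theta(z)=\nabla V$ there. This $z$ has finitely many reductions, so Step 1 uses only finitely many velocities. The points that are combinations of fewer than $K$ of these velocities lie in finitely many hyperplanes. At all other points, $n=K$.

**Step 4: conclusion.** Let $x$ be a point with $n=K$. The reductions used in Step 1, taken in forward order, form a chain $0=u^0,\dots,u^K=z$ whose contact sets grow one station at a time. The momenta $\theta^i=\theta(u^i)$ satisfy (2.3). So the corresponding ordering $\sigma$ is admissible, and $V(x)=\theta^\sigma\cdot x$.

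The vectors $\delta^i$ and $v^i$ that Lemma 3.5 associates with $u^i$ depend only on $\sigma$. By (3.5) and (3.9), the vectors $d^i$, $d^{i+1}$ and $\delta^i$ agree on $T_i$. Since $a_k^{i+1}\le\Lambda_k'(u_k^i)\le a_k^i$, the minimum principle gives $d^{i+1}\le\delta^i\le d^i$. Thus $\delta^i$ is nonincreasing in $i$, while $u^i$ is nondecreasing. By (3.2) and (3.7),
$$v_k^{i+1}\le v_k^i\qquad\text{for }k\in T_i.$$
This proves properties 1 and 2 at such an $x$.

An arbitrary $x$ is a limit of such points with a common $\sigma$. The durations of the segments stay bounded because $\theta^\sigma\cdot v^i>0$. A subsequential limit of the trajectories leads to $x$, has properties 1 and 2, and costs at most $\theta^\sigma\cdot x=V(x)$. Together with Step 2, this proves (2.4). ∎

## 4 Four stations and the necessity of the condition

In this section only (H) is assumed. Call a station *terminal* if all its customers leave the network after service. We first give a criterion for a curved sector to occur, either in a coordinate plane or near a coordinate axis.

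**Lemma 4.1.** *Let $A=\emptyset$ or $A=\{2\}$, and let $R=A\cup\{3,4\}$. Suppose that no customers are routed to stations outside $R$. If $A=\{2\}$, suppose also that stations $3$ and $4$ are terminal. Let $\theta\in(0,\infty)^R$ satisfy*
$$G_A(\theta)=G_R(\theta)=0,\qquad G_{A\cup\{k\}}(\theta)<0,\qquad\partial_kG_R(\theta)>0\qquad(k=3,4).\tag{4.1}$$
*If the rates $\mu_k$, $k\notin R$, are large enough, then $V$ is neither concave nor piecewise linear.*

*Proof.* The functions $G_S$, $S\subset R$, do not depend on the service rates outside $R$. Let $\Gamma$ be a compact arc around $\theta$ of the curve
$$\{\theta':\theta'=\theta\text{ on }A,\ G_R(\theta')=0\},$$
so short that (4.1) and the inequality $\theta'>\theta/2$ hold on it. Consider the points $x\in\mathbb R_+^R$ with $x_3,x_4\le1$ and, if $A=\{2\}$, with $x_2=N$, where $N$ is large.

*Lower bound.* Fix $\theta'\in\Gamma$. If $A=\emptyset$, let $\Theta=\{\theta'\}$. If $A=\{2\}$, let $\Theta=\{\theta',\zeta\}$, where
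$$\zeta=(\theta_2+\epsilon',\epsilon\theta_3,\epsilon\theta_4)$$
is chosen as follows. For $k\in S\subset\{3,4\}$, we have $\partial_kG_S(0)=\nu_k-\mu_k<0$. So a small $\epsilon\in(0,1/2)$ gives $G_S(\zeta)\le0$ for all $S\subset\{3,4\}$. If $S\subset R$ strictly contains $\{2\}$, then $G_S(\theta_2,0,0)=G_A(\theta)=0$ and $G_S(\theta)\le0$. By strict convexity and continuity, $G_S(\zeta)<0$ for small $\epsilon'>0$.

In the second case, the smaller of $\theta'\cdot x$ and $\zeta\cdot x$ is the former on the $x_2$-axis and the latter when $x_2=0$. Thus, in both cases, at every point with support $S\subset R$ some minimising element of $\Theta$ satisfies $G_S\le0$.

Extend the elements of $\Theta$ to $\mathbb R^K$ by a constant larger than all entries of $\zeta$ and of the points of $\Gamma$. At the extended vectors, $h_k$ is negative and bounded away from zero for $k\notin R$. So $H_{S^c}\le0$ there for every $S\not\subset R$, once the service rates outside $R$ are large.

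By (2.2), Lemma A.1 applies. For large $N$, it gives $V(x)\ge\theta'\cdot x$ at all the points considered and for all $\theta'\in\Gamma$.

*Upper bound.* Apply Lemma A.2 with $T=R$ at the extension $\hat\theta$ of $\theta'$ that appears in (2.2). For $k\notin R$, take
$$m_k=\lambda_kf_k'(e^{\hat\theta_k}-1)e^{\hat\theta_k},$$
which is less than $\mu_k$ if $\mu_k$ is large. The velocity $v$ then vanishes off $R$. By the chain rule, it equals $\nabla G_R(\theta')$ on $R$.

If $A=\{2\}$, apply Lemma A.2 also with $T=\{2\}$ at $\hat\theta^{\{2\}}$. Use the same formula for $m_k$ off $R$, and take
$$m_k=\mu_k+\partial_kG_R(\theta_2,0,0),\qquad k=3,4.$$
These two numbers are less than $\mu_k$ by (4.1) and convexity. They are nonnegative because all terms of $G_R$, except the service term of station $k$, are nondecreasing in $\theta_k$. The resulting velocity points along the $x_2$-axis, and motion along that axis costs at most $\theta_2$ per unit length.

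Now let $(x_3,x_4)=t(v_3,v_4)$ with $t>0$ small. We reach $x$ by moving along the axis, if $A=\{2\}$, and then with velocity $v$ for time $t$. The cost is at most $\theta'\cdot x$.

By strict convexity, the direction of $(v_3,v_4)$ is an injective continuous function of $\theta'\in\Gamma$. Hence, on a small open sector of the $(x_3,x_4)$-plane,
$$V(x)=\max_{\theta'\in\Gamma}\theta'\cdot x,$$
with a different unique maximiser on each ray. This function is convex, and it is affine on no open subset of the sector. ∎

**Remark 4.1.** If $A=\{2\}$, the last inequalities in (4.1) follow from the others by convexity. Indeed, $G_{\{2,3\}}$ and $G_{\{2,4\}}$ are obtained from $G_R$ by putting $\theta_4=0$ and $\theta_3=0$, respectively.

*Proof of Theorem 2.1.* By Theorem 2.2, statement 3 implies statements 1 and 2. Assume now that statement 1 or statement 2 holds. Then no choice of subcritical rates and routing satisfies the hypotheses of Lemma 4.1, however the stations are labelled.

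In the three constructions below, unspecified routing probabilities are zero and unspecified arrival rates are arbitrary. We say that station $k$ is *attached to station $j$ with parameters* $(b_k,\gamma_k)$, both positive, if $k$ is terminal,
$$p_{jk}=\lambda_k=p,\qquad\theta_k=\ln(1+b_k/p),$$
and $\mu_k$ is chosen so that
$$\lambda_kf_k(e^{\theta_k}-1)+\mu_kg_k(e^{-\theta_k}-1)=-\gamma_k.$$
By (2.1), $\mu_k\ge\gamma_k/\ln(1+b_k/p)$, whereas $\nu_k=O(p)$. So $\nu_k<\mu_k$ for small $p$. We always choose $p$ last.

*(a) Each $f_k$ is concave on $\mathbb R_+$.* Otherwise, after relabelling, $f_1$ is strictly convex on some interval $[a,a+2b]$ with $a,b>0$. Let $\lambda_1=1$. Attach station 2 to station 1 with parameters $(a,f_1(a))$. Attach stations 3 and 4 to station 1 with parameters $(b,\gamma)$, where $2\gamma=f_1(a+2b)-f_1(a)$. For $S\subset\{2,3,4\}$,
$$G_S(\theta)=f_1\Big(\sum_{k\in S}b_k\Big)-\sum_{k\in S}\gamma_k.$$
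Hence (4.1) holds with $A=\{2\}$, a contradiction.

*(b) Each $g_k$ is concave on $(-1,0]$.* Otherwise, after relabelling, $g_2''(-c/(1+c))>0$ for some $c>0$. Let $\lambda_2=1$ and $\theta_2=\ln(1+c)$. Choose $\mu_2$ so that the function
$$\Psi(y)=f_2(c)+\mu_2\,g_2\Big(\frac{y-c}{1+c}\Big)$$
vanishes at zero. By (2.1), $\mu_2>1=\nu_2$. The function $\Psi$ is increasing, and it is strictly convex on some interval $[0,2b]$. Attach stations 3 and 4 to station 2 with parameters $(b,\Psi(2b)/2)$. Then
$$G_{\{2\}}(\theta)=G_{\{2,3,4\}}(\theta)=0,\qquad G_{\{2,3\}}(\theta)=G_{\{2,4\}}(\theta)=\Psi(b)-\tfrac12\Psi(2b)<0.$$
Again (4.1) holds with $A=\{2\}$, a contradiction.

*(c) Each $g_k$ is linear on $(-1,0]$.* Otherwise, by (b) and relabelling, $g_3(-s/2)>g_3(-s)/2$ for some $s=c/(1+c)$ with $c>0$. We can then choose $\mu_3$ such that
$$c+\mu_3g_3(-s)<0<c/2+\mu_3g_3(-s/2).\tag{4.2}$$
By (2.1), $\mu_3>c/\ln(1+c)>1$.

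Let $\lambda_1=1/\epsilon$ and $p_{13}=\lambda_3=\epsilon$, and put $F(y)=f_1(\epsilon y)/\epsilon+\epsilon f_3(y)$. As $\epsilon\to0$, $F(y)\to y$. So for small $\epsilon$ we have $\nu_3=1+\epsilon<\mu_3$ and, by (4.2),
$$F(c)+\mu_3g_3(-s)<0,\qquad\gamma:=F(c)+\mu_3g_3(-s/2)>F(c/2).$$
Let $\theta_3=\ln(1+c)$, and attach station 4 to station 3 with parameters $(c/2,\gamma)$. With $R=\{3,4\}$,
$$G_R(\theta)=0,\qquad G_{\{3\}}(\theta)=F(c)+\mu_3g_3(-s)<0,\qquad G_{\{4\}}(\theta)=F(c/2)-\gamma<0.$$
The last two numbers equal $G_R(\theta_3,0)$ and $G_R(\ln(1+c/2),\theta_4)$. By convexity, both partial derivatives of $G_R$ at $\theta$ are positive. So (4.1) holds with $A=\emptyset$, a contradiction.

Thus $g_k(u)=u$ on $(-1,0]$. This means that $\mathbf Ee^{s\mu_k\eta_k}=1/(1-s)$ for $0\le s<1$, so $\eta_k$ is exponential. Together with (a), this is (C). ∎

**Remark 4.2.** The necessity of (C) concerns all rates and routings at once. A particular network may have a concave quasipotential without (C), as happens when $P=0$. We make no claim of necessity for $K\le3$.

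## 5 Some consequences

Let $e_k$ denote the $k$th unit vector.

**Corollary 5.1.** *Under (H) and (C), $V(x)$ is nondecreasing in $x$ and in every service rate. If the additional hypotheses for the LDP in Section 2 also hold, then, for $x\ge0$ and nonzero $c\ge0$,*
$$\lim_{n\to\infty}\frac1n\ln\mathbf P(\hat Q\ge nx)=-\min_{\sigma\text{ admissible}}\theta^\sigma\cdot x,\qquad\lim_{n\to\infty}\frac1n\ln\mathbf P(c\cdot\hat Q\ge n)=-\min_{k:\,c_k>0}\frac{V(e_k)}{c_k}.$$

*Proof.* The vectors $\theta^\sigma$ are positive, which gives monotonicity in $x$. The sets $\mathcal P(z)$ do not involve $\mu$, so $\mathcal M$ shrinks as $\mu$ increases, and $V=W$ does not decrease. The limits follow from the LDP, the continuity and monotonicity of $V$, and the inequality $V(x)\ge\sum_kx_kV(e_k)$. ∎

Thus, in these networks, speeding up a server never lowers the decay rate of another queue. Also, the cheapest way to make a weighted sum of queues large ends with a single large queue.

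**Remark 5.1.** The number of pieces in (2.4) can grow factorially. Let $f_1$ be strictly concave on $\mathbb R_+$. Let station 1 feed each of $K-1$ terminal stations with probability $p$. Suppose that these stations have Poisson exogenous arrivals of rate $\bar\lambda$ and service rate $\bar\mu$.

For large $\mu_1$, every ordering that ends with station 1 is admissible. Its $i$th station gets momentum $\ln(1+c_i)$, where $c_i>0$, $y_0=0$, $y_i=y_{i-1}+pc_i$, and
$$\frac{\bar\mu}{1+c_i}=\bar\lambda+p\,\frac{\Lambda_1(y_i)-\Lambda_1(y_{i-1})}{y_i-y_{i-1}}.$$
By strict concavity, $c_1<\dots<c_{K-1}$. If station 1 comes earlier, then for the stations after it the chord slope is replaced with one that tends to $\Lambda_1'(\infty)$ as $\mu_1\to\infty$. Their momenta are then larger.

Hence, for large $\mu_1$ and $x_1=0$,
$$V(x)=\sum_{i=1}^{K-1}x_{[i]}\ln(1+c_i),$$
where $x_{[1]}\ge\dots\ge x_{[K-1]}$ are $x_2,\dots,x_K$ in decreasing order. This function has $(K-1)!$ distinct linear pieces.

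## Appendix A. Bounds on costs

The two lemmas here need only (H).

**Lemma A.1.** *Let $\Theta\subset\mathbb R^K$ be bounded, and let $U(x)=\inf_{\zeta\in\Theta}\zeta\cdot x$. Suppose that for every $x\in\mathbb R_+^K$, with support $S$, there are $\zeta\in\Theta$ and $\theta\in\mathbb R^K$ such that*
$$U(x)=\zeta\cdot x,\qquad\theta=\zeta\text{ on }S,\qquad H_{S^c}(\theta)\le0.$$
*Then every trajectory from $x'$ to $x$ costs at least $U(x)-U(x')$.*

*Proof.* The function $U$ is Lipschitz, so $U\circ q$ is absolutely continuous. Let $t$ be an interior time at which $q$ and $U\circ q$ are differentiable, and take $S,\zeta,\theta$ for the point $q(t)$. Since $q\ge0$, the vector $\dot q(t)$ vanishes off $S$. The function $\zeta\cdot q-U\circ q$ has a minimum at $t$. Therefore
$$(U\circ q)'(t)=\zeta\cdot\dot q(t)=\theta\cdot\dot q(t)\le L_{S^c}(\dot q(t)).$$
It remains to integrate. ∎

**Lemma A.2.** *Let $\theta\ne0$ satisfy $H_0(\theta)=0$ and $h_k(\theta)=0$ for $k\notin T$. Let $m_k\in[0,\mu_k]$, with $m_k=\mu_k$ on $T$, and let $H^m$ denote $H_0$ with $\mu$ replaced by $m$. Suppose that $v=\nabla H^m(\theta)$ vanishes off $T$. Then*
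$$v\in\partial H_{T^c}(\theta),\qquad L_{T^c}(v)=\theta\cdot v>0.$$
*Motion within $\mathbb R_+^T$ with velocity $v$ costs at most $\theta\cdot v$ per unit time.*

*Proof.* The function $H^m$ is strictly convex, and $H^m\le H_{T^c}$. Both functions vanish at $\theta$. Hence $v\in\partial H_{T^c}(\theta)$ and $L_{T^c}(v)=\theta\cdot v$. Since also $H^m(0)=0$, strict convexity gives $\theta\cdot v>0$. The last assertion holds because $L_J\le L_{T^c}$ for $J\supset T^c$. ∎

## Appendix B. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Since $\Phi$ is affine in $d$, it suffices to consider the profile of a chain. By concavity, $\lambda\ge a^1\ge\dots\ge a^n>0$. The minimum principle, applied to (3.5), gives $\nu=d^0\ge d^1\ge\dots\ge d^n>0$. This proves part 1.

Let $0\le y\le z$ and $y^i=y\wedge u^i$. If $y_k^i>y_k^{i-1}$, then $k\notin T(u^{i-1})$ and $u_k^{i-1}=y_k^{i-1}<y_k^i\le u_k^i$. By concavity and (3.5), for every $k$,
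$$\Lambda_k(y_k^i)-\Lambda_k(y_k^{i-1})\ge w_k^*(d^i)\,(y_k^i-y_k^{i-1}).$$
Summing over $k$ and $i$, and then summing by parts with $y^0=0$, we obtain
$$\sum_k\Lambda_k(y_k)\ge d^n\cdot w(y)+\sum_{i=0}^{n-1}(d^i-d^{i+1})\cdot w(y^i).\tag{B.1}$$

Suppose that $d_k^i>d_k^{i+1}$. Then $k\notin T(u^i)$, so $w_k(u^i)=0$. By (3.2), we have $w_k(y^i)\ge0$ if $y_k>u_k^i$, and $w_k(y^i)\ge w_k(y)$ if $y_k\le u_k^i$. The right-hand side of (B.1) is therefore at least
$$\sum_kw_k(y)\Big(d_k^n+\sum_{i<n:\ u_k^i\ge y_k}(d_k^i-d_k^{i+1})\Big)=D(y)\cdot w(y).$$
This proves part 2.

If $y$ is a reduction of $z'$, then $w_k(y)\ne0$ only when $y_k=z'_k$. Hence $\Phi(D(z'),y)=\Phi(D(y),y)\ge0$, which is part 3.

For $y=u^j$, (B.1) is an equality. Its last sum vanishes, because $w(u^{i\wedge j})$ is supported on $T(u^i)$, where $d^i=d^{i+1}$. This gives part 4. ∎

*Proof of Lemma 3.2.* Let $r\in\mathbb R_+^{T(u)}$ be nonzero, with support $S$, and let $y=z^S$. By (3.3), $y\le u$. Since $y\ne0$, the minimum principle shows that $w(y)$ has a positive entry. All its positive entries lie in $S$. Let $t>0$ be the largest number such that $r'=r-tw(y)\ge0$.

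The support $S'$ of $r'$ lies in $T(y)$ and omits some $k$ with $w_k(y)>0$. So $z^{S'}\le y$ and $z^{S'}\ne y$. Repeating the construction with $r'$, we reach zero in finitely many steps. After adjoining $0$, $u$ and $z$ to the reductions obtained, we have a chain $(u^i)$ through $u$ and numbers $t_i\ge0$ such that $r=\sum_it_iw(u^i)$.

Let $D$ be the profile of this chain. By part 4 of Lemma 3.1 and the definition of $\mathcal P(z)$,
$$D(z)\cdot r=\sum_it_i\sum_k\Lambda_k(u_k^i)\ge d\cdot r.$$
Thus, for every $r\in\mathbb R_+^{T(u)}$, one of the finitely many chains through $u$ satisfies $(D(z)-d)\cdot r\ge0$. By the minimax theorem, a convex combination of their profiles satisfies $D(z)\ge d$ on $T(u)$. It also satisfies $\Phi(D(z),u)=0$, by part 4 of Lemma 3.1. Taking $u=z$ gives $d\le\nu$. ∎
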